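# Reward-Free Learning of Nash Equilibria in Markov Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free learning, a Markov game is explored once, and an approximate equilibrium must then be produced for any reward profile without further data. For tabular games with $m$ players and $A$ actions each, existing guarantees are proportional to $A^m$. We show that when rewards are functions of the state, the correct exponent is $\Theta(\min\{m,\varepsilon^{-2}\log S\})$, where $S$ is the number of states. No assumption is placed on the transitions.

For a fixed discount factor, $A^{O(\varepsilon^{-2}\log S)}\log m$ episodes suffice to find a stationary $\varepsilon$-Nash equilibrium for all reward profiles at once. If players observe states but not each other's actions, policies with memory attain this exponent uniformly in the discount factor. For $S\ge\varepsilon^{-12}\log^2A$ we prove a matching lower bound on the exponent, even for coarse correlated equilibria.

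The algorithm minimizes an upper confidence bound on the equilibrium gap, an idea from offline learning that requires data on only one equilibrium and its unilateral deviations. We prove that every reward profile has an approximate equilibrium in which almost all players act uniformly at random, so a single dataset serves all profiles.

## 1 Introduction

Reward-free reinforcement learning separates exploration from planning. The learner first collects data without knowing the task, and later solves any task from those data (Jin et al., 2020). This is a natural goal in multi-agent systems, where the environment may stay fixed while the participants' preferences change. Solving a task then means finding an equilibrium.

Two obstacles arise when there are many players. First, tabular reward-free algorithms estimate the transition at all $A^m$ joint actions (Liu et al., 2021). Methods that avoid this cost choose their actions using the rewards, which are unavailable during reward-free exploration. Second, those methods find only correlated (CE) or coarse correlated equilibria (CCE) in general-sum games. A Nash equilibrium (NE) can require $2^{\Omega(m)}$ payoff queries even at constant accuracy (Rubinstein, 2016).

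If rewards depend directly on actions, an exponential cost is unavoidable (Proposition 9). In goal-reaching problems, however, players care only about which states are visited. Their interests may conflict arbitrarily, and the transition kernel still has $A^m$ unrelated entries per state. To our knowledge, the following question has remained open:

> *When rewards depend on states, can one exploration phase of size subexponential in the number of players yield an equilibrium for every reward profile?*

We show that it can, even for Nash equilibria, and we determine the exponent up to a constant factor.

**Equilibria with few active players.** Call a player active when it departs from uniformly random play. We prove that every such game has an $\varepsilon$-NE with $O(\varepsilon^{-2}\log S)$ active players in expectation (Section 3). For stationary equilibria, the bound holds at each state with an additional factor $(1-\gamma)^{-2}$. Which players are active depends on the rewards.

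**Logarithmic dependence on the number of players.** Evaluating all policies requires exponentially many samples. We therefore use the idea of Zhang, Bai and Jiang (2023): evaluate each deviation optimistically, evaluate the candidate pessimistically, and minimize the resulting bound on the gap. This succeeds once a single approximate equilibrium and its deviations have narrow confidence intervals. We collect one dataset with this property for all rewards (Section 4).

**Matching lower bound.** Any reward-free learner needs $A^{\Omega(\min\{m,\varepsilon^{-2}\log S\})}$ samples, even for CCE and with a generative model (Section 5). Thus NE, CE and CCE have the same reward-free exponent.

**Consequences beyond reward-free learning.** With binary actions, our exponent is optimal for NE even when the rewards are known in advance. Our upper bound also covers games among a fixed number of teams with arbitrary action-dependent rewards.

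### 1.1 Related Work

**Reward-free learning.** Jin et al. (2020) study the single-agent problem, and Bai and Jin (2020) use reward-free exploration in zero-sum games. The closest result is that of Liu et al. (2021), whose bound for general-sum games is proportional to the number of joint actions. They also show that the product of the action counts is necessary for two players with action-dependent rewards. Our exploration loop follows the known-state method of Kearns and Singh (2002).

**Markov games with many players.** When rewards are observed during learning, CE and CCE can be learned with polynomial dependence on $m$ (Song et al., 2022; Jin et al., 2021). So can nonstationary Markov CCE (Daskalakis et al., 2023). Song et al. also learn NE in Markov potential games, and ask which other structural assumptions permit sample-efficient learning. State rewards give one answer at fixed accuracy. Our results are statistical: computing stationary equilibria is PPAD-hard already for two players (Daskalakis et al., 2023; Farina et al., 2026).

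**Offline Markov games.** Cui and Du (2022) introduced a surrogate gap built from optimistic best responses and pessimistic values in tabular games. Zhang, Bai and Jiang (2023) formulate the approach through general confidence intervals and response classes. Our planning step uses their formulation. Both works take the dataset and its coverage as given. Here we construct a dataset that covers an equilibrium of every reward profile.

**Influence of individual players.** It is classical that few independently randomizing players can each have a large effect on a public outcome (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Sugaya and Wolitzky use a mutual-information form of this principle in repeated games. We combine it with a response rule under which players supply the randomness themselves, at a small loss in payoff. Our lower bound adapts the classical random access codes of Ambainis et al. (2002).

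## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Markov games with outcome rewards

There are $m$ players, each with action set $[A]$, where $A\ge2$. The state space $\mathcal S$ has size $S$, the initial state is $s_0$, and the discount factor is $\gamma\in[0,1)$.

At state $s_t$, the joint action $a_t\in[A]^m$ produces an *outcome* $z_t\sim P(\cdot\mid s_t,a_t)$ in a set $\mathcal Z$ of size $Z\ge\max\{S,2\}$. The next state is $\sigma(z_t)$ for a known map $\sigma$, and player $i$ receives $r_i(z_t)\in[0,1]$. The kernel $P$ is arbitrary and unknown.

The main case is that of **state rewards**, where $\mathcal Z=\mathcal S$ and $\sigma$ is the identity. Rewards of the form $r_i(s,s')$ correspond to $Z=S^2$.

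Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The normalized value of a joint policy $\pi$ is
$$V_i^\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_i(z_t)=\mathbb E_\pi[r_i(z_\tau)].$$
We write $V_i^\pi(s)$ when play starts at $s$.

### 2.2 Reward-free learning

During exploration, the learner runs episodes from $s_0$, choosing joint actions and observing outcomes. It may end an episode at any time. During planning, it receives $r=(r_1,\dots,r_m)$ and outputs a policy without further interaction. With probability at least $1-\delta$, the output must be an $\varepsilon$-equilibrium simultaneously for all $r$.

For $\varepsilon,\delta\in(0,1)$, we set
$$\eta=\frac{\varepsilon}{14},\qquad \beta=(1-\gamma)\eta,\qquad h=\left\lceil\frac{\log(1/\eta)}{1-\gamma}\right\rceil,$$
so that $\gamma^h\le\eta$.

**Extended actions.** Give each player an extra symbol $*$, meaning "draw an action uniformly and independently." For $x\in([A]\cup\{*\})^m$, let $P(\cdot\mid s,x)$ be the induced outcome law. Let $|x|$ count the *active* players, those with $x_i\ne*$.

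An *extended policy* chooses $x_t$ using past outcomes, past extended actions and internal randomness. Every extended policy can be executed in the original game.

## 3 Equilibria

Let $\mathrm{Gap}(\pi)$ be the supremum of the gains in value available to a single player who replaces its policy.

**Definition 1.** A policy with $\mathrm{Gap}(\pi)\le\varepsilon$ is an $\varepsilon$-CCE. It is an $\varepsilon$-NE if, in addition, the players randomize independently. We consider two settings.

- **Stationary (S).** The policy depends only on the current state. A deviator may use the entire history, including the other players' past actions.
- **Public monitoring (P).** Policies may have memory. Each player, including a deviator, observes the outcomes and its own actions.

In an $\varepsilon$-CE, a deviator may also use its recommended action. Every $\varepsilon$-NE is an $\varepsilon$-CE, and every $\varepsilon$-CE is an $\varepsilon$-CCE. It therefore suffices to prove upper bounds for NE and lower bounds for CCE.

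**Response classes.** In setting (S), let $\Pi_i$ contain all maps from states to distributions on $[A]\cup\{*\}$.

In setting (P), a *plan* maps outcome sequences of length less than $h$ to $[A]\cup\{*\}$, and plays $*$ from step $h$ onward. Let $\Pi_i$ contain all distributions over plans. The plan that always plays $*$ is also denoted by $*$.

In both settings, let $\Pi=\prod_i\Pi_i$ and
$$\mathrm{Gap}_\Pi(\pi)=\max_{i\in[m]}\max_{\pi_i'\in\Pi_i}\left(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\right).$$

**Lemma 2.** For every $\pi\in\Pi$, $\mathrm{Gap}(\pi)\le\mathrm{Gap}_\Pi(\pi)+\eta$.

The two settings use different tolerances:
$$\alpha=\beta\ \text{ in (S)},\qquad \alpha=\eta\ \text{ in (P)}.$$

**Theorem 3 (Few active players).** For every $P$ and $r$, there is a policy $\pi^\star\in\Pi$ with $\mathrm{Gap}_\Pi(\pi^\star)\le\eta$ such that
$$\sum_{i=1}^m\bigl(1-\pi_i^\star(*\mid s)\bigr)\le\frac{\log Z}{2\alpha^2}\quad\text{for every } s,\text{ in setting (S)},$$
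$$\sum_{i=1}^m\bigl(1-\pi_i^\star(*)\bigr)\le\frac{\log Z}{2\alpha^2}\quad\text{in setting (P)}.$$

In the proof, each player mixes uniform play with a best response, using the best response just often enough to bring its regret down to $\alpha$. If it does so with probability $\lambda_i$, the outcome carries at least $2\alpha^2\lambda_i$ nats of information about its choice. The choices are independent, and the outcome carries at most $\log Z$ nats in total.

## 4 Information-Theoretic Results for Reward-Free Learning

### 4.1 Algorithm

Theorem 3 suggests estimating only transitions with few active players. Set
$$K=\min\left\{m,\ \left\lceil\frac{\log Z}{\alpha^2}+\log_2\frac1\alpha\right\rceil\right\},\qquad \mathcal X_K=\{x:|x|\le K\},$$
$$L=\log\frac{4S(mA+1)^K}{\delta},\quad n_0=\left\lceil\frac{Z+L}{\beta^2}\right\rceil,\quad n=2A^Kn_0,\quad N=\left\lceil\frac{2Sn}{\eta}\right\rceil.$$

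**Probes.** A *probe* at $s$ plays a uniformly random joint action $a$ and records $(a,z)$. It *matches* $x$ if $a_i=x_i$ whenever $x_i\ne*$. Each probe matches each $x\in\mathcal X_K$ with probability at least $A^{-K}$, so all these extended actions share the same data.

A state becomes *known* after $n$ probes. Let $\mathcal C$ be the set of known states. For $s\in\mathcal C$ and $x\in\mathcal X_K$, let $\widehat P(\cdot\mid s,x)$ be the empirical outcome law of the matching probes, chosen arbitrarily if there are none.

Define the exit time
$$T=\inf\{t:\ s_t\notin\mathcal C\ \text{ or }\ |x_t|>K\}.$$
Up to this time, any extended policy can be run under $\widehat P$. We denote the resulting probabilities and expectations by $\widehat{\Pr}_\pi$ and $\widehat{\mathbb E}_\pi$.

**Optimistic and pessimistic evaluation.** The pessimistic value assigns reward zero after an exit, and the optimistic value assigns reward one:
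$$\underline V_i^\pi=\widehat{\mathbb E}_\pi\bigl[r_i(z_\tau)\mathbf 1\{\tau<T\}\bigr]-\eta,\qquad \overline V_i^\pi=\underline V_i^\pi+\Delta^\pi,$$
where
$$\Delta^\pi=\widehat{\Pr}_\pi(T\le\tau)+2\eta.$$
The width $\Delta^\pi$ does not depend on the rewards, so it can be reduced before they are revealed.

**Algorithm 1.**

*Exploration.* Start with $\mathcal C=\emptyset$. Repeat the following for at most $N$ episodes.

1. Among extended policies with actions in $\mathcal X_K$, find one maximizing $\widehat{\Pr}_\pi(T\le\tau)$. This is a discounted reachability problem in a finite MDP.
2. If the maximum is at most $3\eta$, stop exploring.
3. Run the maximizing policy for up to $h$ steps. If it reaches an unknown state, make one probe there. End the episode and update $\mathcal C$ and $\widehat P$.

*Planning.* Given $r$, output a minimizer $\widehat\pi\in\Pi$ of
$$\widehat{\mathrm{Gap}}(\pi)=\max_{i\in[m]}\max_{\pi_i'\in\Pi_i}\left(\overline V_i^{\pi_i',\pi_{-i}}-\underline V_i^\pi\right).$$

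The extrema in the planning step exist by continuity and compactness.

### 4.2 Theoretical guarantees

Let $\omega(\pi)=\widehat{\Pr}_\pi(T\le\tau,\ s_T\in\mathcal C)$. This is the probability of an exit caused by too many active players.

**Proposition 4 (Interval width).** With probability at least $1-\delta$, at the end of exploration every extended policy $\pi$, reward profile $r$ and player $i$ satisfy
$$\underline V_i^\pi\le V_i^\pi\le\overline V_i^\pi,\qquad \Delta^\pi\le5\eta+\omega(\pi).$$

For many policies, $\omega(\pi)$ is close to one and the interval is uninformative. It is small, however, for the equilibrium of Theorem 3 and all its unilateral deviations. That is enough for the planning step.

**Theorem 5.** In either setting, with probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-NE for every reward profile. It uses
$$O\!\left(A^K\cdot\frac{S\bigl(Z+K\log(mA)+\log(1/\delta)\bigr)}{(1-\gamma)^2\varepsilon^3}\right)$$
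episodes of length at most $h+1$. Here $K\le m$, and
$$K=O\!\left(\frac{\log Z}{(1-\gamma)^2\varepsilon^2}\right)\text{ in (S)},\qquad K=O\!\left(\frac{\log Z}{\varepsilon^2}\right)\text{ in (P)}.$$

### 4.3 Improvement over joint-action exploration

Taking $Z=S$ answers the question in the introduction.

**Corollary 6 (State rewards).** In setting (P), reward-free learning of an $\varepsilon$-NE takes at most
$$A^{O(\min\{m,\ \varepsilon^{-2}\log S\})}\cdot\mathrm{poly}\!\left(S,\tfrac1\varepsilon,\tfrac1{1-\gamma}\right)\cdot\log\frac{2m}\delta$$
episodes. The same bound holds in setting (S) with $\varepsilon^{-2}$ replaced by $(1-\gamma)^{-2}\varepsilon^{-2}$ in the exponent.

With the other parameters fixed, the dependence on the number of players falls from $A^m$ to $\log m$. We have not optimized the polynomial factors, and the bound of Liu et al. (2021) has a better dependence on $\varepsilon$ when $m$ is small.

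Outcomes can also record a few action-dependent rewards.

**Corollary 7 (Teams).** Suppose the players form $d$ teams, and the members of team $j$ share an arbitrary reward $R_j(s,a)\in[0,1]$ that is observed during exploration. A stationary $\varepsilon$-NE can be learned with probability $1-\delta$ from
$$A^{O\left((d+\log S)/((1-\gamma)^2\varepsilon^2)\right)}\log(2m/\delta)$$
episodes.

For instance, a normal-form game between two teams with binary actions requires only $2^{O(1/\varepsilon^2)}\log m$ payoff queries.

**Example.** Suppose all players want to reach a goal state, which happens only if their first joint action equals a hidden password. Evaluating every policy, or maximizing welfare, takes $\Omega(A^m)$ samples. Uniform play is nevertheless an $A^{-(m-1)}$-NE. The freedom to select an equilibrium is therefore essential, and Theorem 5 cannot be strengthened to guarantee near-optimal welfare.

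## 5 Lower Bounds

The results of this section allow a generative model, in which the learner can sample at any state and joint action. They count only samples at $s_0$, which occurs once per episode in our instances. They apply in both settings of Definition 1.

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let $m,A\ge2$, $\gamma\in[0,1)$, $\varepsilon\le c$ and $S\ge\varepsilon^{-12}\log^2A$. Any reward-free learner that, for each state reward profile, outputs an $\varepsilon$-CCE with probability at least $2/3$ needs
$$\tfrac13\,A^{\,c\min\{m,\ \varepsilon^{-2}\log S\}}$$
samples in the worst case.

In this range, the exponent of Corollary 6 is optimal for all $\gamma$ in setting (P), and for each fixed $\gamma$ in setting (S). In particular, no bound polynomial jointly in $m$, $S$ and $A$ is possible, even at a small constant accuracy.

The restriction on rewards cannot be dropped.

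**Proposition 9.** Suppose a player's reward may also depend on its own action. For $S=3$, $\gamma=1/2$ and $\varepsilon<1/10$, reward-free learning of an $\varepsilon$-CCE with probability $2/3$ requires $\frac13A^{(m-1)/7}$ samples.

For NE with binary actions, advance knowledge of the rewards does not improve the exponent.

**Proposition 10.** Let $A=2$, $\varepsilon\le c$ and $S\ge\varepsilon^{-12}$. Even with known state rewards, finding an $\varepsilon$-NE with probability $2/3$ requires $2^{\Omega(\min\{m,\varepsilon^{-2}\log S\})}$ samples.

## 6 Discussion and Conclusion

**Coverage from random play.** Offline guarantees depend on how well the data cover an equilibrium and its deviations. With outcome rewards, uniformly random actions provide this coverage at each state, at a cost that does not grow with $m$ beyond a logarithm. Adaptive exploration is needed only to reach the states.

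**Conclusion and open problems.** With state rewards, the cost of reward-free equilibrium learning is governed by an effective number of players, $\min\{m,\varepsilon^{-2}\log S\}$. Three questions remain. For stationary policies, our exponents differ by $(1-\gamma)^{-2}$ as $\gamma\to1$. The lower bound does not cover very small state spaces. We also have not shown that the factor $\log m$ is necessary.

## A Proofs for Section 3

**Proof of Lemma 2.** In setting (S), a deviator faces a discounted MDP. It therefore has an optimal stationary policy, which belongs to $\Pi_i$.

In setting (P), fix the deviator's private randomness. By induction on time, its actions are then deterministic functions of past outcomes. Replacing them by $*$ from step $h$ onward gives a plan and changes the value by at most $\Pr(\tau\ge h)=\gamma^h\le\eta$. Averaging over the private randomness proves the claim. ∎

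We next define the response rule. Let $q$ be a real function on a finite set containing $*$, and put
$$R(q)=\max_bq(b)-q(*),\qquad \lambda(q)=1-\frac{\alpha}{\max\{R(q),\alpha\}}.$$
Let $\mathrm{Lazy}(q)$ be the set of distributions that play $*$ with probability $1-\lambda(q)$ and otherwise draw from some distribution supported on $\arg\max q$.

This set is nonempty and convex. The correspondence $\mathrm{Lazy}$ has a closed graph, because $\lambda$ is continuous and limits of optimal distributions are optimal. Every $p\in\mathrm{Lazy}(q)$ satisfies
$$\max_bq(b)-\mathbb E_{b\sim p}\,q(b)=(1-\lambda(q))R(q)\le\alpha.\tag{1}$$

**Lemma 11.** Let $x_i\sim p_i$ be independent, let $z\sim Q(\cdot\mid x)$ take values in $\mathcal Z$, and let $f_i:\mathcal Z\to[0,1]$. Define
$$q_i(b)=\mathbb E_{x_{-i}\sim p_{-i}}\,\mathbb E_{z\sim Q(\cdot\mid b,x_{-i})}f_i(z).$$
If $p_i\in\mathrm{Lazy}(q_i)$ for all $i$, then $\sum_i(1-p_i(*))\le\log Z/(2\alpha^2)$.

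*Proof.* Write $R_i=R(q_i)$, $\lambda_i=\lambda(q_i)$ and $\xi_i=\mathbf 1\{x_i\ne*\}$. If $\lambda_i=0$, then $\xi_i=0$.

Suppose $\lambda_i>0$. Then $R_i>\alpha$, so $*$ does not maximize $q_i$. Consequently,
$$\Pr(\xi_i=1)=\lambda_i,\qquad \mathbb E[f_i(z)\mid\xi_i=1]-\mathbb E[f_i(z)\mid\xi_i=0]=R_i.$$
Apply Pinsker's inequality to the conditional and unconditional laws of $z$. Since $f_i\in[0,1]$ and $(1-\lambda_i)R_i=\alpha$,
$$I(\xi_i;z)\ge2\,\mathrm{Var}\bigl(\mathbb E[f_i(z)\mid\xi_i]\bigr)=2\lambda_i(1-\lambda_i)R_i^2=2\lambda_i\alpha R_i\ge2\alpha^2\lambda_i.$$

Independence gives $I(\xi_i;z\mid\xi_{<i})=I(\xi_i;z,\xi_{<i})\ge I(\xi_i;z)$. By the chain rule,
$$2\alpha^2\sum_i\lambda_i\le\sum_iI(\xi_i;z)\le I(\xi_1,\dots,\xi_m;z)\le\log Z.\qquad∎$$

**Proof of Theorem 3.** *Setting (P).* For a plan $b$, let $q_i^\pi(b)=V_i^{b,\pi_{-i}}$, which is continuous in $\pi$. Kakutani's theorem gives $\pi^\star\in\Pi$ with $\pi_i^\star\in\mathrm{Lazy}(q_i^{\pi^\star})$ for every $i$. By (1), $\mathrm{Gap}_\Pi(\pi^\star)\le\alpha=\eta$. Apply Lemma 11 with $x_i$ the plan drawn by player $i$, $z=z_\tau$ and $f_i=r_i$.

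*Setting (S).* Define
$$f_i^\pi(z)=(1-\gamma)r_i(z)+\gamma V_i^\pi(\sigma(z))\in[0,1],$$
$$q_{i,s}^\pi(b)=\mathbb E_{x_{-i}\sim\pi_{-i}(\cdot\mid s)}\,\mathbb E_{z\sim P(\cdot\mid s,b,x_{-i})}f_i^\pi(z).$$
These functions are continuous in $\pi$ because $\gamma<1$. Kakutani's theorem gives $\pi^\star$ with $\pi_i^\star(\cdot\mid s)\in\mathrm{Lazy}(q_{i,s}^{\pi^\star})$ for all $i$ and $s$. Lemma 11 bounds the expected number of active players at each state.

By the Bellman equation and (1), $\max_bq_{i,s}^{\pi^\star}(b)\le V_i^{\pi^\star}(s)+\alpha$ for every $s$. Iterating this inequality along any deviation bounds its gain by $\alpha/(1-\gamma)=\eta$. ∎

## B Proofs for Section 4

Call the current model *accurate* if
$$\mathrm{TV}\bigl(\widehat P(\cdot\mid s,x),P(\cdot\mid s,x)\bigr)\le\beta\quad\text{for all }s\in\mathcal C,\ x\in\mathcal X_K.$$

**Lemma 12.** With probability at least $1-\delta/2$, the model is accurate throughout exploration.

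*Proof.* Draw $n$ independent probes for each state in advance and reveal them as needed. This does not change the law of the algorithm.

Fix $s$ and $x\in\mathcal X_K$. The number of matching probes is binomial with mean at least $2n_0$. By Chernoff's bound, it is below $n_0$ with probability at most $e^{-n_0/4}\le e^{-L}$.

Conditionally on which probes match, their outcomes are independent with law $P(\cdot\mid s,x)$. If there are at least $n_0$ of them, apply Hoeffding's inequality to each subset of $\mathcal Z$. The probability of a TV error above $\beta$ is at most $2^Ze^{-2n_0\beta^2}\le e^{-L}$.

Since $|\mathcal X_K|\le(mA+1)^K$, the total failure probability is at most $2S(mA+1)^Ke^{-L}=\delta/2$. ∎

The *stopped record* consists of $\tau$ and the trajectory of states, extended actions and outcomes. The trajectory ends after $z_\tau$ if $\tau<T$, and just before $z_T$ otherwise.

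**Lemma 13.** If the model is accurate, then for every extended policy the laws of the stopped record under $P$ and $\widehat P$ are within $\eta$ in total variation.

*Proof.* Use the same $\tau$ and the same policy randomness in both processes. While the trajectories agree and have not exited, couple their next outcomes to disagree with probability at most $\beta$. The records then differ with probability at most $\beta\,\mathbb E[\tau+1]=\eta$. ∎

**Proof of Proposition 4.** *Completion of exploration.* Consider an episode that begins with an accurate model and does not meet the stopping condition. By Lemma 13, its policy satisfies $\Pr(T\le\tau)>2\eta$. Hence
$$\Pr(T\le h)\ge\Pr(T\le\tau)-\Pr(\tau>h)\ge\eta.$$
Conditionally on the past, the episode therefore adds a probe with probability at least $\eta$.

After $Sn$ probes, all states are known and the stopping condition holds. Thus the probability that the model stays accurate but the condition still fails after $N$ episodes is at most
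$$\Pr\bigl(\mathrm{Bin}(N,\eta)<Sn\bigr)\le e^{-Sn/4}\le\delta/2.$$
Together with Lemma 12, this shows that with probability at least $1-\delta$ the final model is accurate and satisfies the stopping condition. We work on this event, which does not involve $r$.

*Validity.* Let $G_-=r_i(z_\tau)\mathbf 1\{\tau<T\}$ and $G_+=G_-+\mathbf 1\{T\le\tau\}$. Both are $[0,1]$-valued functions of the stopped record, and $G_-\le r_i(z_\tau)\le G_+$. Lemma 13 gives
$$\underline V_i^\pi=\widehat{\mathbb E}_\pi G_--\eta\le V_i^\pi\le\widehat{\mathbb E}_\pi G_++\eta=\overline V_i^\pi.$$

*Width.* Modify $\pi$ to play $(*,\dots,*)$ whenever it would choose an action outside $\mathcal X_K$. The modified policy agrees with $\pi$ before $T$ and is eligible in step 1. The stopping condition therefore gives $\widehat{\Pr}_\pi(T\le\tau,\ s_T\notin\mathcal C)\le3\eta$. It follows that $\Delta^\pi\le3\eta+\omega(\pi)+2\eta$. ∎

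**Proof of Theorem 5.** Work on the event of Proposition 4. Fix any $r$, and take $\pi^\star$ from Theorem 3. We first show that $\omega(\pi)\le\eta$ whenever $\pi=(\pi_i',\pi_{-i}^\star)$ with $\pi_i'\in\Pi_i$. This includes $\pi^\star$ itself.

If $K=m$, then $\omega(\pi)=0$. Otherwise, let $W$ be any sum of independent Bernoulli variables with $\mathbb EW\le\log Z/(2\alpha^2)$. By the choice of $K$,
$$\Pr(W\ge K)\le2^{-K}\,\mathbb E\,2^W\le2^{-K}e^{\mathbb EW}\le\alpha.\tag{2}$$
For more than $K$ players to be active, at least $K$ of the nondeviating players must be active.

- In setting (S), (2) applies conditionally at each step. Thus $\omega(\pi)\le\alpha\,\mathbb E[\tau+1]=\eta$.
- In setting (P), apply (2) once to the number of nondeviating players who draw a plan other than $*$. Thus $\omega(\pi)\le\alpha=\eta$.

All these policies have width at most $6\eta$, so
$$\widehat{\mathrm{Gap}}(\pi^\star)\le\mathrm{Gap}_\Pi(\pi^\star)+12\eta\le13\eta.$$
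Lemma 2, the validity of the intervals and the optimality of $\widehat\pi$ now give
$$\mathrm{Gap}(\widehat\pi)\le\widehat{\mathrm{Gap}}(\widehat\pi)+\eta\le\widehat{\mathrm{Gap}}(\pi^\star)+\eta\le14\eta=\varepsilon.$$
Since $\widehat\pi$ is a product policy, it is an $\varepsilon$-NE. The episode bound follows by expanding $N$. ∎

**Proof of Corollary 7.** At each step, the learner rounds the observed team rewards to random bits $y_1,\dots,y_d$ with the same means. Take $z=(s',y)$ as the outcome, and let $r_i(z)$ be the bit of player $i$'s team. This preserves the value of every stationary policy and gives $Z=2^dS$.

Apply Theorem 5 in setting (S), absorbing the polynomial factors into the exponential. The output depends only on the state, so the players do not need the bits to execute it. ∎

## C Proofs for Section 5

We first construct a small outcome space that weakly records the actions of many players.

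**Lemma 14.** Let $k\ge1$, $\rho\in(0,1]$, $\varepsilon\le1/4$ and $M=\lceil8k\,e^{2\rho^2k}\varepsilon^{-4}\log A\rceil$. There are arrays $v^1,\dots,v^M\in\{\pm1\}^{k\times A}$ and distributions $Q(\cdot\mid a)$ on $[M]$ such that
$$\left|\mathbb E_{j\sim Q(\cdot\mid a)}v^j_{i,b}-\rho\,\mathbf 1\{a_i=b\}\right|\le4\varepsilon$$
for all $a\in[A]^k$, $i\in[k]$ and $b\in[A]$.

*Proof.* Let $v$ be a uniform sign array, and put $w_a(v)=\prod_{i=1}^k(1+\rho v_{i,a_i})\ge0$. By independence,
$$\mathbb Ew_a=1,\qquad \mathbb E[w_av_{i,b}]=\rho\,\mathbf 1\{a_i=b\},\qquad \mathbb Ew_a^2\le e^{\rho^2k}.$$
Set $B=e^{\rho^2k}/\varepsilon$ and $\bar w_a=\min\{w_a,B\}$. Then $\mathbb E|w_a-\bar w_a|\le\mathbb Ew_a^2/B\le\varepsilon$.

Draw $v^1,\dots,v^M$ independently. There are $A^k(kA+1)$ functions of the form $\bar w_a$ or $\bar w_av_{i,b}$, each bounded by $B$ in absolute value. For each, Hoeffding's inequality bounds the probability of an empirical error above $\varepsilon$ by
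$$2e^{-M\varepsilon^2/(2B^2)}\le2A^{-4k}.$$
Since $2(kA+1)<A^{3k}$, some sample has no such error. Fix that sample.

Let $\mu_a=M^{-1}\sum_j\bar w_a(v^j)$. Then
$$|\mu_a-1|\le2\varepsilon,\qquad \Bigl|M^{-1}\sum_j\bar w_a(v^j)v^j_{i,b}-\rho\,\mathbf 1\{a_i=b\}\Bigr|\le2\varepsilon.$$
Define $Q(j\mid a)=\bar w_a(v^j)/(M\mu_a)$. This normalization changes each weighted average of signs by at most $|1-\mu_a|\le2\varepsilon$. ∎

For Proposition 10 we use the following published result.

**Fact (Rubinstein, 2016, Corollary 1.9).** There is an absolute constant $\varepsilon_0>0$ such that every bounded-error randomized algorithm for finding an $\varepsilon_0$-NE of a $k$-player binary-action game with payoffs in $[0,1]$ makes $2^{\Omega(k)}$ payoff queries.

**Parameters.** Let $C=\max\{160,10/\varepsilon_0\}$, assume $\varepsilon\le1/C$, and set
$$\rho=C\varepsilon,\qquad k=\min\left\{m-1,\ \left\lfloor\frac{\log S}{6\rho^2}\right\rfloor\right\}.$$
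The assumption on $S$ gives $\log S\ge6$. Hence $k\ge1$ and $k=\Omega(\min\{m,\varepsilon^{-2}\log S\})$.

Using $k\le e^{\rho^2k}/\rho^2$, $e^{3\rho^2k}\le\sqrt S$ and $\varepsilon^{-6}\log A\le\sqrt S$, we get
$$M\le1+\frac{8e^{3\rho^2k}\log A}{160^2\,\varepsilon^6}\le1+\frac S{3200}.$$
In particular, $2M+1\le S$. In the constructions below, unused states are unreachable, and unused players have zero reward and no effect.

**Proof of Theorem 8.** *The instances.* For $\theta\in[A]^k$, define
$$D_\theta=\bigl\{a:\ a_i=\theta_i\text{ for at least }3k/4\text{ indices }i\in[k]\bigr\}.$$
For $b\in\{1,2\}$, the kernel $P_{\theta,b}$ moves from $s_0$ to an absorbing state $(j,y)$, where
$$j\sim Q(\cdot\mid a_1,\dots,a_k),\qquad y=\mathbf 1\{a\in D_\theta,\ a_{k+1}=b\}.$$
The reference kernel $P_0$ is identical except that $y=0$ always. The reward profile $r^\theta$ is
$$r_i^\theta(j,y)=\frac{1+v^j_{i,\theta_i}}2\quad(i\le k),\qquad r_{k+1}^\theta(j,y)=y.$$
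Every step produces the same outcome as the first. For any $\gamma$, each value therefore equals the expected reward of the first outcome. Only the law of the first joint action matters.

*No policy solves both instances.* Consider an $\varepsilon$-CCE of $(P_{\theta,b},r^\theta)$. By Lemma 14, player $i\le k$ gains at least $\frac\rho2\Pr(a_i\ne\theta_i)-4\varepsilon$ by playing $\theta_i$. Thus
$$\Pr(a_i\ne\theta_i)\le10\varepsilon/\rho\le1/16.$$
Markov's inequality for the number of disagreements gives $\Pr(a\in D_\theta)\ge3/4$.

Player $k+1$ gains exactly $\Pr(a\in D_\theta,\ a_{k+1}\ne b)$ by playing $b$. If one policy were an $\varepsilon$-CCE for both $b=1$ and $b=2$, we would have $\Pr(a\in D_\theta)\le2\varepsilon$, a contradiction.

*Exploration misses $D_\theta$.* Fix $a$ and draw $\theta$ uniformly. The number $X$ of agreements is $\mathrm{Bin}(k,1/A)$. Since $2-1/A\le A^{3/5}$ for integers $A\ge2$,
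$$\Pr_\theta(a\in D_\theta)\le A^{-3k/4}\,\mathbb EA^X=A^{-3k/4}(2-1/A)^k\le A^{-k/7}.$$

Suppose the learner takes at most $N'$ samples at $s_0$, and run it under $P_0$. By averaging, there is a $\theta$ for which it queries $D_\theta$ with probability $p\le N'A^{-k/7}$.

Couple the runs under $P_0$, $P_{\theta,1}$ and $P_{\theta,2}$ until such a query. If none occurs, they produce the same data, and hence the same output when given $r^\theta$. This output is correct for at most one value of $b$. The two success probabilities therefore sum to at most $1+p$. Both are at least $2/3$, so $p\ge1/3$ and $N'\ge A^{k/7}/3$. Taking $c$ small enough completes the proof. ∎

**Proof of Proposition 9.** Take $k=m-1$ and remove $j$ from the preceding construction. This leaves three states: $s_0$, $y=0$ and $y=1$. Give player $i\le k$ reward $\mathbf 1\{a_i=\theta_i\}$ when acting at $s_0$ and zero afterward. Player $k+1$ still receives $y$.

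With $\gamma=1/2$, every $\varepsilon$-CCE satisfies $\Pr(a_i\ne\theta_i)\le2\varepsilon$. Hence $\Pr(a\in D_\theta)\ge1-8\varepsilon>2\varepsilon$, so no policy solves both instances. The exploration argument applies unchanged. ∎

**Proof of Proposition 10.** Let $u$ be a $k$-player binary-action game with payoffs in $[0,1]$. Construct a Markov game as follows. Given $a$ at $s_0$, draw $b\in\{1,2\}^k$ with $\Pr(b_i=1)=u_i(a)$, then move to an absorbing state $j\sim Q(\cdot\mid b)$. Use the rewards $r_i(j)=(1+v^j_{i,1})/2$, which do not depend on $u$.

By Lemma 14, player $i$'s value at joint action $a$ is within $2\varepsilon$ of $\frac12+\frac\rho2u_i(a)$. The first-step strategies of any $\varepsilon$-NE therefore form a $(10\varepsilon/\rho)$-NE of $u$, and $10\varepsilon/\rho\le\varepsilon_0$. Each transition sample can be simulated with at most $k$ payoff queries. The Fact gives a lower bound of $2^{\Omega(k)}/k=2^{\Omega(k)}$ samples. ∎
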